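# Attribute Efficient Linear Regression with Ranked Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only a few attributes of each training example can gain a great deal from knowing the second moments of the attributes. This knowledge has two parts, the sorted *values* of the moments and the *ranking* of the attributes. We ask which part is needed, and show that for ridge regression it is the ranking.

With the ranking alone, we attain the known-moment bound of Kukliansky and Shamir up to a universal constant, for every dimension and sample size. With the values alone, an additional error term is unavoidable, and a learner that knows nothing matches it. After $n$ observed attributes in dimension $d$, this term can be of order $H^{1/4}(d/n)^{3/4}$, where $H$ is the half-norm of the moments.

If the learner knows a partial order of width $\omega$, then $d$ is replaced by $\omega\log_2(2\min\{\omega,d/\omega\})$, and this is optimal, logarithm included. For lasso regression, $d$ is instead replaced by $\sqrt{\omega\min\{d,n\}}$, up to logarithmic factors. We also give a tuning-free sampling rule that attains our no-knowledge ridge bound on adversarial data.

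## 1 Introduction

Fitting a linear model is expensive when every attribute of every training example must be paid for. In a medical study, for instance, each volunteer may agree to only a few of the available tests. The local budget setting [1] models this by letting the learner observe $k+1$ of the $d$ attributes in each of $m$ examples. We write $n=km$ throughout.

With uniform sampling, ridge regression in this setting has excess risk $O(\sqrt{d/n})$ [2]. Kukliansky and Shamir [3] showed that a learner who is given the second moments $\sigma_i^2=\mathbb E[x_i^2]$ can do better. Their DDAERR algorithm samples attribute $i$ with probability proportional to $\sigma_i$, and has excess risk
$$O\left(\sqrt{(H+k)/n}\right),\qquad H=\Big(\sum_i\sigma_i\Big)^2\le d .$$
When the moments must be estimated, their bounds guarantee this rate in general only after about $d^3/H$ observations.

Exact moments are a lot to ask for, but parts of this information are often at hand. A physician may know which tests tend to give larger readings, without knowing by how much. In another application we may know that the moments follow a power law, without knowing which attribute is where. The first learner knows the ranking and the second knows the values, and together these determine the moments. *Which of the two does data-dependent sampling need?*

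To our knowledge this question has not been considered. The answer is expressed by the function
$$\Psi(\tau)=\tau\sum_{i=1}^d\min\{\sigma_i^2,\tau\},$$
and is summarized in Table 1.

| Prior knowledge | Old additional term [3] | New additional term | Lower bound |
|---|---|---|---|
| Nothing | $d^{3/2}\sqrt{\log d}\,/\,n$ | $\sqrt{\Psi(d/n)}\le H^{1/4}(d/n)^{3/4}$ | Theorem 3.6 |
| The values | $H^{1/4}(d/n)^{3/4}\log^{1/4}d$ | $\sqrt{\Psi(d/n)}$ | Theorem 3.6 |
| The ranking | as in the first row | none | |
| An order of width $\omega$ | as in the first row | $\sqrt{\Psi(d_\omega/n)}$ | Theorem 3.3 |

*Table 1: Terms added to $\sqrt{(H+k)/n}$ in the ridge scenario, up to constants. Here $d_\omega=\omega\log_2(2\min\{\omega,d/\omega\})$. The old bounds are shown at constant confidence, and can be replaced by $\sqrt{d/n}$ when that is smaller.*

For example, let $k$ be constant, and suppose the $i$-th largest moment is at most $1/(2i^2)$. Consider a small target accuracy $\varepsilon\ge 1/d$. A learner who knows the ranking needs $O(\log^2d/\varepsilon^2)$ examples. A learner who knows the values needs $\Theta(d/\varepsilon^{4/3})$ examples in the worst case, and so does a learner who knows nothing. The previous bound for the last learner was $\min\{d/\varepsilon^2,d^{3/2}/\varepsilon\}$, up to a logarithm.

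Section 2 gives the setting and earlier work. Section 3 treats ridge regression: first with a known order, then with known values, and then online with no knowledge. Section 4 treats lasso regression, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Vectors are bold, $\mathbf e_i$ is the $i$-th standard basis vector, and $[d]=\{1,\dots,d\}$. We assume $1\le k<d$ and $m\ge2$. Besides $H$, $\Psi$ and $d_\omega$, we use
$$S=\sum_i\sigma_i^2,\qquad \Phi(D)=\sqrt{\frac{H+k}{n}+\Psi\Big(\frac Dn\Big)} .$$

### 2.2 Linear Regression

Examples $(\mathbf x,y)$ are drawn i.i.d. from a distribution $\mathcal D$ with $|y|\le B$. The risk is $L_{\mathcal D}(\mathbf w)=\frac12\mathbb E(\langle\mathbf w,\mathbf x\rangle-y)^2$. In the ridge scenario $\|\mathbf x\|_2\le1$, and the feasible predictors are those with $\|\mathbf w\|_2\le B$. In the lasso scenario the conditions are $\|\mathbf x\|_\infty\le1$ and $\|\mathbf w\|_1\le B$.

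A learner sees each label and reads at most $k+1$ attributes of each example, so it makes at most $2n$ reads. Its choices may be randomized and fully adaptive. It outputs a feasible $\bar{\mathbf w}$, and its expected excess risk is
$$\mathcal E=\mathbb E L_{\mathcal D}(\bar{\mathbf w})-\min_{\mathbf w\text{ feasible}}L_{\mathcal D}(\mathbf w)\le 2B^2 .$$
In the ridge scenario, $S\le1$ and $\min\{\sigma^2,\tau\}\le\sigma\sqrt\tau$ give
$$\Psi(\tau)\le\min\{\tau,\sqrt H\,\tau^{3/2}\}.\tag{1}$$

A distribution is *consistent* with a partial order on $[d]$ if $i\succeq i'$ implies $\sigma_i\ge\sigma_{i'}$. The *width* $\omega$ of the order is the size of its largest antichain. By Dilworth's theorem [4], $[d]$ can be partitioned into $\omega$ chains. A full ranking has $\omega=d_\omega=1$, and the empty order has $\omega=d_\omega=d$. A *balanced* order consists of $\omega$ mutually unrelated chains, each of length at least $\lfloor d/\omega\rfloor$.

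### 2.3 Related Work

Cesa-Bianchi et al. [1] gave efficient algorithms for the local budget setting, and a lasso lower bound of order $d/n$. Hazan and Koren [2] found the worst-case ridge rate in high dimension. The closest work is [3], whose gradient estimator and two-phase design we build on. The exponent $3/4$ already appears there, in an upper bound that requires knowledge of $H$ [3, Theorem 3.6]. That paper proves no lower bounds and does not consider orders.

Learning an importance sampling distribution has since been studied as a bandit problem [5, 6]. Borsos et al. [6] compete with the best fixed distribution with leading constant one, whereas we allow a constant factor. With a constant exploration rate, their analysis has an additive cost of order $d^3$, which corresponds here to the term $d^{3/2}/n$. Our term $\sqrt{\Psi(d/n)}$ is never larger, and by (1) it is smaller by a factor of at least $(d^3/Hn)^{1/4}$ when $n\le d^3/H$. For stratified sampling, Carpentier and Munos [7] determined the worst-case cost of unknown variances up to a logarithmic factor. Their lower bound, like ours, uses variables that are rarely nonzero.

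Stokell and Shah [8] use a prior ordering of the variables in fully observed regression. Pooling a monotone sequence over geometrically growing blocks is an idea of Birgé [9]. Comparing with a learner that knows the parameters up to a permutation follows Orlitsky and Suresh [10].

## 3 Attribute Efficient Ridge Regression

We start from the GAERR algorithm of [2, 3] and make two changes. The step size is adaptive, and a reading of attribute $i$ is discarded if it exceeds a threshold $c_i$. We write $x'_i=x_i\mathbf 1\{|x_i|\le c_i\}$.

**Algorithm 1 (Truncated GAERR).** *Parameters:* weights $a_i\ge0$ and thresholds $c_i\ge0$, which vanish on the same indices.

1. Set $q_i=a_i/\sum_ja_j$ and $\mathbf w_1=0$. For each example $(\mathbf x_t,y_t)$, perform steps 2–4.
2. Draw $i_1,\dots,i_k$ independently from $q$, and set $\tilde{\mathbf x}_t=\frac1k\sum_r x'_{t,i_r}\mathbf e_{i_r}/q_{i_r}$. If all weights vanish, set $\tilde{\mathbf x}_t=0$.
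3. Draw $j$ with probability $w_{t,j}^2/\|\mathbf w_t\|_2^2$, and set $\tilde\phi_t=\|\mathbf w_t\|_2^2\,x_{t,j}/w_{t,j}-y_t$. If $\mathbf w_t=0$, set $\tilde\phi_t=-y_t$.
4. Set $\tilde{\mathbf g}_t=\tilde\phi_t\tilde{\mathbf x}_t$ and $\eta_t=\sqrt2B\big(\sum_{s\le t}\|\tilde{\mathbf g}_s\|_2^2\big)^{-1/2}$. Let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t-\eta_t\tilde{\mathbf g}_t$ on the feasible ball. Do not move if $\tilde{\mathbf g}_t=0$.
5. Return the average of the $\mathbf w_t$.

Given $\mathbf w_t$ and the example, $\tilde\phi_t$ is independent of $\tilde{\mathbf x}_t$, and
$$\mathbb E\tilde\phi_t=\langle\mathbf w_t,\mathbf x_t\rangle-y_t,\qquad \mathbb E\tilde\phi_t^2\le2\|\mathbf w_t\|_2^2\|\mathbf x_t\|_2^2+2y_t^2\le4B^2.\tag{2}$$
The standard bound for these step sizes [11, Section 4.2] states that for every sequence $\tilde{\mathbf g}_t$ and every feasible $\mathbf w^*$,
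$$\sum_t\langle\tilde{\mathbf g}_t,\mathbf w_t-\mathbf w^*\rangle\le2\sqrt2B\Big(\sum_t\|\tilde{\mathbf g}_t\|_2^2\Big)^{1/2}.\tag{3}$$
Together they give a bound with a variance term and a bias term.

**Theorem 3.1.** *Let*
$$V=\Big(\sum_ia_i\Big)\sum_{i:\,a_i>0}\frac{\mathbb E[(x_i')^2]}{a_i},\qquad\beta^2=\sum_i\big(\mathbb E|x_i-x_i'|\big)^2 .$$
*Algorithm 1, run on $m$ examples, has $\mathcal E\le4B^2\big(\sqrt{2(V+k)/(km)}+\beta\big)$.*

The proof is in Appendix A.1.

### 3.1 Known Order Scenario

Suppose the learner is given an order of width $\omega$. Partition the attributes into $\omega$ chains, and number the positions in each chain from the top. The *block* of level $j\ge0$ in a chain consists of positions $2^j,\dots,2^{j+1}-1$, as far as they exist. For a block $G$, let $j(G)$ be its level and $G^-$ the preceding block of its chain. At level $0$ we put $G^-=G$.

The algorithm estimates one number per block. If the preceding block has produced enough evidence, its estimate serves for every attribute of $G$, and nothing is discarded. Otherwise, the algorithm discards readings that are large compared with what it has seen in $G$.

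**Algorithm 2 (Ranked DDAERR).**

1. Set $m_1=\lfloor m/2\rfloor$ and $u_G=\left\lfloor km_1/\left(3\max\{k,2^{j(G)},d_\omega\}\right)\right\rfloor$.
2. For each block $G$, read a uniformly random attribute of $G$ in each of $u_G$ distinct examples among the first $m_1$. Let $M_G$ be the Euclidean norm of these readings, and let $\hat s_G=M_G/\sqrt{u_G+1}$.
3. For $i\in G$, set $(a_i,c_i)=(\hat s_{G^-},M_{G^-})$ if $M_{G^-}\ge1$, and $(a_i,c_i)=(\hat s_G,M_G)$ otherwise.
4. Run Algorithm 1 on the remaining examples.

**Theorem 3.2.** *Algorithm 2 can be run within the attribute budget. For every distribution consistent with the given order,*
$$\mathcal E\le210B^2\,\Phi(d_\omega).$$
*In particular, with a full ranking, $\mathcal E\le300B^2\sqrt{(H+k)/n}$.*

The last bound is the DDAERR bound [3, Theorem 3.5] up to a constant. It holds from $m=2$ on, and has no separate dependence on $d$. For comparison, the obvious use of a ranking is to fix $q_i\propto1/i$, which gives $H(1+\ln d)$ in place of $H$.

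The logarithm in $d_\omega$ disappears at both $\omega=1$ and $\omega=d$. The next theorem shows that it is needed in between.

**Theorem 3.3.** *For every $C>0$ there is an $\omega_0$ with the following property. Fix a balanced order of width $\omega\ge\omega_0$, and let $k\le\omega^{1/3}$. If a learner has $\mathcal E\le CB^2\Phi(D)$ for every $m$ and every consistent distribution, then $D\ge d_\omega/(3072C^2)$.*

The proof is in Appendix A.4.

#### 3.1.1 Proof of Theorem 3.2

Let $s_G=\max_{i\in G}\sigma_i$, and let $v_G$ be the average of $\sigma_i^2$ over $G$. Consistency gives $v_G\le s_G^2\le v_{G^-}$. The first lemma collects the properties of the blocks.

**Lemma 3.4.** *Step 2 can be scheduled in advance with at most $k$ reads per example. Also, for every nonnegative nondecreasing $f$,*
$$\sum_G2^{j(G)}f(s_G)\le2\sum_if(\sigma_i).$$

Most blocks may have too few readings for their moments to be estimated. The second lemma therefore replaces confidence intervals by a leave-one-out argument, which is valid for any number of readings.

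**Lemma 3.5.** *Let $u\ge0$, and let $Z,Z_1,\dots,Z_u$ be i.i.d. in $[0,1]$ with $\mathbb EZ^2=v$. Put $M=(\sum_rZ_r^2)^{1/2}$ and*
$$\hat s=\frac M{\sqrt{u+1}},\qquad R=\frac{\mathbb E[Z^2\mathbf 1\{Z\le M\}\mid M]}{\hat s},\qquad\rho=\Pr(Z>M\mid M),$$
*with $R=0$ if $M=0$. Then*
$$\mathbb E\hat s\le\sqrt v,\qquad\mathbb ER\le\sqrt{2v},\qquad\mathbb E\rho^2\le\frac2{(u+1)^2},\qquad\Pr(M<1)\le e^{3/2-(u+1)v/2}.$$

The proofs are in Appendices A.2 and A.3. We apply Lemma 3.5 to each block $G$, with $Z=|x_I|$ and $I$ uniform in $G$. This defines $R_G$ and $\rho_G$. The quantities $V$ and $\beta$ are functions of the first phase, and we bound their expectations. No independence between blocks is used.

*The variance.* If $M_{G^-}<1$, the block $G$ contributes exactly $|G|R_G$ to the second factor of $V$. If $M_{G^-}\ge1$, it contributes at most $|G|v_{G^-}/\hat s_{G^-}=|G|R_{G^-}$. Hence
$$V\le\Big(\sum_G|G|(\hat s_G+\hat s_{G^-})\Big)\Big(\sum_G|G|(R_G+R_{G^-})\Big).$$
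By Lemma 3.4,
$$\sum_G|G|(s_G+s_{G^-})\le4\sum_G2^{j(G)}s_G\le8\sqrt H .$$
By Lemma 3.5, the two factors therefore have expectations at most $8\sqrt H$ and $8\sqrt{2H}$. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt V\le10\sqrt H$.

*The bias.* A block with $M_{G^-}\ge1$ contributes nothing to $\beta^2$. In any other block, given the first phase,
$$(\mathbb E|x_i-x_i'|)^2\le\sigma_i^2\Pr(|x_i|>M_G),$$
so the block contributes at most $|G|s_G^2\rho_G$.

Let $\tau_G=1/(u_G+1)$. We use Cauchy–Schwarz and Lemma 3.5, together with $u_{G^-}\ge u_G$ and $v_{G^-}\ge s_G^2$, to get
$$s_G^2\,\mathbb E\big[\rho_G\mathbf 1\{M_{G^-}<1\}\big]\le\sqrt2\,\tau_Gs_G^2\min\big\{1,e^{3/4-s_G^2/(4\tau_G)}\big\}\le6\tau_G\min\{s_G^2,\tau_G\}.$$
The last step uses $ze^{3/4-z/4}\le4$.

Since $m_1\ge m/3$, we have $\tau_G\le9\max\{k,2^{j(G)},d_\omega\}/n$. With $\tau=d_\omega/n$, it follows that
$$\mathbb E\beta^2\le6\sum_G2^{j(G)}\left(\frac{9(k+2^{j(G)})s_G^2}{n}+81\tau\min\{s_G^2,\tau\}\right).$$
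Lemma 3.4 gives $\sum_G2^{j(G)}s_G^2\le2$ and $\sum_G4^{j(G)}s_G^2\le(\sum_G2^{j(G)}s_G)^2\le4H$. It also applies to the last term. Thus
$$\mathbb E\beta^2\le6\left(\frac{18k+36H}n+162\Psi(\tau)\right)\le972\,\Phi(d_\omega)^2 .$$

The second phase has at least $m/2$ examples, so Theorem 3.1 yields
$$\mathcal E\le4B^2\left(\frac{2(10\sqrt H+\sqrt k)}{\sqrt n}+\sqrt{972}\,\Phi(d_\omega)\right)\le210B^2\Phi(d_\omega).$$
For a full ranking, $d_\omega=1$ and $\Psi(1/n)\le k/n$ by (1). ∎

### 3.2 Known Values Scenario

We now give the learner the values but no order. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ satisfy $\sum_i\lambda_i^2\le1$. Let $\mathcal P(\lambda)$ be the class of ridge distributions whose $i$-th largest second moment is at most $\lambda_i^2$ for every $i$. We write $H_\lambda$ and $\Psi_\lambda$ for $H$ and $\Psi$ computed from $\lambda$.

**Theorem 3.6.** *Let $n\ge d$. There is a family of distributions in $\mathcal P(\lambda)$, all with the same sorted second moments, such that every learner has*
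$$\mathcal E\ge\frac{B^2}{400}\sqrt{\Psi_\lambda(d/n)}$$
*on some member of the family.*

Compare this with Algorithm 2 run on the empty order, which knows nothing. If $\Psi_\lambda(d/n)\le(H_\lambda+k)/n$, that algorithm already attains the DDAERR bound on $\mathcal P(\lambda)$ up to a constant. Otherwise it is minimax optimal on $\mathcal P(\lambda)$ up to a constant, even among learners that are told the exact values.

The theorem also shows that the threshold $d^3/H$ in [3] is inherent.

**Corollary 3.7.** *Let $k\le H_0\le d$ and $d\le n\le d^3/H_0$. Whether or not the values are known, the minimax excess risk over distributions with $H\le H_0$ is*
$$\Theta\left(B^2\min\left\{\sqrt{d/n},\;H_0^{1/4}(d/n)^{3/4}\right\}\right).$$

*Proof.* Let $\tau=d/n$ and $\mu=\min\{\tau,\sqrt{H_0}\tau^{3/2}\}$. The assumptions give $(H_0+k)/n\le2\mu$, so the upper bound follows from Theorem 3.2 and (1).

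For the lower bound, let $s=\lfloor\min\{1/\tau,\sqrt{H_0/\tau}\}\rfloor\in[d]$. Take $\lambda_i=\sqrt\tau$ for $i\le s$, and zero otherwise. Then $\sum_i\lambda_i^2\le1$, $H_\lambda\le H_0$ and $\Psi_\lambda(\tau)=s\tau^2\ge\mu/2$. ∎

#### 3.2.1 Proof of Theorem 3.6

All our hard distributions have the constant label $y=B$. With $\mathbf b=\mathbb E\mathbf x$, we then have
$$L_{\mathcal D}(0)-L_{\mathcal D}(\mathbf w)=B\langle\mathbf w,\mathbf b\rangle-\tfrac12\mathbb E\langle\mathbf w,\mathbf x\rangle^2 .$$
If $B\mathbf u$ is feasible and $\langle\mathbf u,\mathbf x\rangle\in[0,1]$ almost surely, comparing with $B\mathbf u$ gives
$$\mathcal E/B^2\ge\tfrac12\langle\mathbf u,\mathbf b\rangle-\mathbb E\langle\bar{\mathbf w}/B,\mathbf b\rangle.\tag{4}$$

*The family.* We may assume $\lambda\ne0$. Let $\tau=d/n$, $p=\tau/64$, $h=\lceil d/2\rceil$, and $\alpha_i=\min\{1,\lambda_i/\sqrt\tau\}$ for $i\in[h]$.

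Give index $i$ the mass $\alpha_i^2$, so that the total mass is at most $1/\tau$. Starting from singletons, merge two groups of mass at most $1/2$ for as long as possible. This partitions $[h]$ into at most $2/\tau+1\le3/\tau$ groups, each of mass at most $1$.

The family is indexed by an injection $\pi:[h]\to[d]$ and signs $\theta\in\{\pm1\}^h$. In each example at most one group is *active*, each with probability $p$. We set $\mathbf x=\sum_i\theta_i\alpha_i\mathbf e_{\pi(i)}$, summing over the active group, and $\mathbf x=0$ if there is none.

Then $\|\mathbf x\|_2\le1$, and attribute $\pi(i)$ has second moment $p\alpha_i^2\le\lambda_i^2$. Moreover,
$$\|\mathbf b\|_2^2=p^2\sum_{i\le h}\alpha_i^2\ge\Psi_\lambda(\tau)/8192,$$
and $\mathbf u=\mathbf b/\|\mathbf b\|_2$ satisfies the conditions of (4).

*Few attributes are found.* Draw $\pi$ and $\theta$ uniformly. Let $F_i$ be the event that the learner reads attribute $\pi(i)$ in an example where the group of $i$ is active.

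Condition on the learner's random bits, the active groups, and all pairs $(\pi(i'),\theta_{i'})$ with $i'\ne i$. Run the learner on the data with the $i$-th summand deleted. This run is now fixed, while $\pi(i)$ is uniform on at least $d/2$ positions. The real run agrees with it until $F_i$ occurs. Hence $F_i$ does not depend on $\theta_i$, and outside $F_i$ neither does $\bar{\mathbf w}$.

The total budget of the examples in which the group of $i$ is active has expectation at most $2np$. Therefore $\Pr(F_i)\le2np/(d/2)=1/16$. Averaging over each sign, and using Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\langle\bar{\mathbf w}/B,\mathbf b\rangle=\mathbb E\sum_{i\le h}\mathbf 1_{F_i}\,p\theta_i\alpha_i\frac{\bar w_{\pi(i)}}B\le\Big(\sum_{i\le h}p^2\alpha_i^2\Pr(F_i)\Big)^{1/2}\le\frac{\|\mathbf b\|_2}4 .$$
By (4), the average of $\mathcal E$ over the family is at least $B^2\|\mathbf b\|_2/4$. ∎

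**Remark.** Suppose the learner has no order, but also has $u$ fully observed unlabeled examples. Put $\tau=1/(u+n/d)$. Adding these examples to the first phase of Algorithm 2 gives $\tau_G\le9\tau$. In the lower bound, the total budget becomes at most $2n+ud\le2d/\tau$. Both proofs therefore hold with $\Psi(\tau)$ in place of $\Psi(d/n)$. By (1), $(n^2/H)^{1/3}$ such examples recover the DDAERR bound in any dimension.

### 3.3 Online Scenario, Unknown Second Moments

Kukliansky and Shamir asked whether their results extend to non-stochastic data, and how they relate to AdaGrad [12]. The following sampler bears on both questions. Like AdaGrad, it accumulates the squares of its own estimates in each coordinate. It then uses these accumulators as sampling weights.

**Algorithm 3.** Start with $\mathbf A=0\in\mathbb R^d$, and run Algorithm 1 with step 2 replaced as follows. For $r=1,\dots,k$:

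1. Draw $i$ with probability $q_i=\frac1{2d}+\frac{A_i}{2\|\mathbf A\|_1}$, or $q_i=\frac1d$ if $\mathbf A=0$.
2. Set $\tilde{\mathbf x}_{t,r}=x_{t,i}\mathbf e_i/q_i$, and add $x_{t,i}^2/q_i^2$ to $A_i$.

Then set $\tilde{\mathbf x}_t=\frac1k\sum_r\tilde{\mathbf x}_{t,r}$.

The rule takes no square roots. Since $A_i$ grows at rate $\sigma_i^2/q_i$, the fixed point of $q_i\propto A_i$ is the DDAERR distribution $q_i\propto\sigma_i$.

**Theorem 3.8.** *Let an adversary choose each example as a function of the preceding rounds, subject to $\|\mathbf x_t\|_2\le1$ and $|y_t|\le B$. Let $\ell_t(\mathbf w)=\frac12(\langle\mathbf w,\mathbf x_t\rangle-y_t)^2$, and define $\Phi$ using $\sigma_i^2=\frac1m\sum_t\mathbb Ex_{t,i}^2$. For every fixed feasible $\mathbf w^*$, Algorithm 3 satisfies*
$$\frac1m\mathbb E\sum_t\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf w^*)\big)\le23B^2\,\Phi(d).$$

The proof is in Appendix A.5. The algorithm needs neither $H$ nor $m$. On i.i.d. data, convexity gives the same bound on $\mathcal E$.

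## 4 Attribute Efficient Lasso Regression

With known moments, the lasso bound of [3] is of order $B^2\sqrt{(S+k)\ln(2d)/n}$. We now determine the additional term for an order of width $\omega$, up to logarithms. Let $\Lambda=\ln(2dm)$, and let $K\le\min\{d,\omega\log_2(2d)\}$ be the number of blocks.

**Theorem 4.1.** *Given an order of width $\omega$, there is a learner such that for every consistent distribution,*
$$\mathcal E\le CB^2\sqrt{\frac\Lambda n}\left(\sqrt{S+k}+\sqrt{K\min\{1,d\Lambda/n\}}\right),$$
*where $C$ is a universal constant.*

**Theorem 4.2.** *Fix a balanced order of width $\omega\le n$. For every learner, even one that knows the values, there is a consistent distribution with $S\le1$ and*
$$\mathcal E\ge\frac{B^2}{100}\cdot\frac{\sqrt{\omega\min\{d,n\}}}n .$$

For $\omega=1$, the ranking again recovers the known-moment bound, now up to a logarithmic factor. For $\omega=d$, we get the term $d/n$ familiar from [1, 3]. In between, the two scenarios differ. Ridge regression pays roughly for the number of chains. For $n\ge d$, lasso regression pays for the geometric mean of that number and the dimension.

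Theorem 4.2 is proved in Appendix A.4.

### 4.1 Proof of Theorem 4.1

We use the following bound for the GAELR algorithm [3, Theorem 4.1 and Lemma 4.5], which is based on [2]. Suppose the sampling probabilities satisfy $\sigma_i^2/q_i\le V$ for all $i$. Then GAELR, tuned with $V$ and run on $m$ examples, has
$$\mathcal E\le4B^2\sqrt{5(V+k)\ln(2d)/(km)}.\tag{5}$$
The cited result needs $m\ge\ln(2d)$, and otherwise (5) is trivial.

Let $m_1=\lfloor m/2\rfloor$ and $u=\lfloor km_1/\max\{k,K\}\rfloor$. If $u=0$, then $d\ge K>n/3$, and the theorem follows from $\mathcal E\le2B^2$. Otherwise, take $u$ readings from every block as in Algorithm 2, using the schedule of Appendix A.2. Put
$$\epsilon=\Lambda/u\le6\Lambda\max\{k,K\}/n .$$

On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\mathbb Ee^{M_G^2}\le e^{2uv_G}$ and $\mathbb Ee^{-M_G^2}\le e^{-uv_G/2}$. By Markov's inequality and a union bound, with probability at least $1-1/m$ every block satisfies
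$$v_G/2-\epsilon\le M_G^2/u\le2v_G+\epsilon .$$
The complementary event contributes at most $2B^2/m$ to $\mathcal E$, which the claimed bound absorbs. So assume these inequalities hold.

For $i\in G$, set $a_i=2M_{G^-}^2/u+2\epsilon$. Then
$$\sigma_i^2\le v_{G^-}\le a_i\le4v_{G^-}+4\epsilon .$$
Also, $|G|\le2|G^-|$ gives $\sum_G|G|v_{G^-}\le3S$.

We keep a set of attributes, and run GAELR on them with the remaining examples. We use $V=\sum_{i\text{ kept}}a_i$ and $q_i=a_i/V$, and output $0$ if the set is empty. There are two cases.

- If $d\Lambda\le n$, keep all attributes. Then $V\le12S+4d\epsilon$.
- Otherwise, keep those with $a_i>8\epsilon$. They have $v_{G^-}>\epsilon$, so $V\le24S$. Each dropped attribute has $\sigma_i^2\le8\epsilon$. The loss is $2B$-Lipschitz in the prediction, so zeroing the dropped coordinates of a feasible predictor raises its risk by at most $2B^2\sqrt{8\epsilon}$.

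In both cases, (5) bounds the excess risk by a constant times
$$B^2\left(\sqrt{(S+k)\Lambda/n}+\sqrt{\epsilon\min\{1,d\Lambda/n\}}\right).$$
Substituting the bound on $\epsilon$ completes the proof. ∎

## 5 Summary and Extensions

We separated the prior knowledge behind data-dependent sampling into values and ranking. For ridge regression, the ranking recovers the whole known-moment guarantee. The values do not reduce the worst-case additional cost of knowing nothing. Partial orders interpolate between these cases, and do so differently for ridge and lasso regression.

Our lower bounds concern the additional term, and apply to learners that output a feasible predictor. We make no claim about the optimality of the known-moment term itself.

Three questions remain. First, the lasso bounds differ by logarithmic factors. Second, width describes the hardest orders of each size, and a particular order, such as a tree, may be more informative than its width suggests. Third, our use of the ranking relies on i.i.d. data, and we do not know whether Theorem 3.2 has an adversarial counterpart for general $\omega$.

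## A Proofs

### A.1 Proof of Theorem 3.1

Given the example, $\tilde{\mathbf x}_t$ has mean $\mathbf x_t'$, and
$$\mathbb E\|\tilde{\mathbf x}_t\|_2^2\le1+\frac1k\sum_{i:\,a_i>0}\frac{(x'_{t,i})^2}{q_i}.$$
Since (2) holds conditionally on the example, $\mathbb E\|\tilde{\mathbf g}_t\|_2^2\le4B^2(V/k+1)$. Next,
$$\nabla L_{\mathcal D}(\mathbf w_t)-\mathbb E[\tilde{\mathbf g}_t\mid\mathbf w_t]=\mathbb E_{\mathcal D}\big[(\langle\mathbf w_t,\mathbf x\rangle-y)(\mathbf x-\mathbf x')\big].$$
The $i$-th coordinate of this vector is at most $2B\,\mathbb E|x_i-x_i'|$ in absolute value, so its norm is at most $2B\beta$.

Let $\mathbf w^*$ be optimal. Convexity and $\|\mathbf w_t-\mathbf w^*\|_2\le2B$ give
$$\mathcal E\le\frac1m\mathbb E\sum_t\langle\tilde{\mathbf g}_t,\mathbf w_t-\mathbf w^*\rangle+4B^2\beta .$$
Now apply (3) and Jensen's inequality. ∎

### A.2 Proof of Lemma 3.4

We first show that $\sum_G1/\max\{2^{j(G)},d_\omega\}\le3$.

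Suppose $\omega\le d/\omega$. At most $\omega\log_2(2\omega)=d_\omega$ blocks have $2^{j(G)}\le\omega$, and they contribute at most $1$. The other blocks contribute at most $2/\omega$ per chain.

Suppose instead $\omega>d/\omega$. A chain of length $l$ has at most $\log_2(2l)$ blocks. By concavity, there are at most $\omega\log_2(2d/\omega)=d_\omega$ blocks in all, and they contribute at most $1$.

Thus $\sum_Gu_G\le km_1$, and clearly $u_G\le m_1$. List the required reads block by block, and assign them cyclically to the $m_1$ examples. Each example receives at most $k$ reads, and no two from the same block.

For the inequality, a block of level $j$ has its maximum $s_G$ at position $2^j$. If $j\ge1$, then $2^jf(s_G)$ is at most twice the sum of $f(\sigma_i)$ over positions $2^{j-1}+1,\dots,2^j$. Level $0$ uses position $1$. These ranges are disjoint. ∎

### A.3 Proof of Lemma 3.5

The first bound is Jensen's inequality.

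For the second, $Z\le M$ implies $M^2\ge(M^2+Z^2)/2$. Reading $0/0$ as $0$, exchangeability gives
$$\mathbb ER\le\sqrt{2(u+1)}\;\mathbb E\frac{Z^2}{\sqrt{M^2+Z^2}}=\sqrt{\frac2{u+1}}\;\mathbb E\sqrt{M^2+Z^2}\le\sqrt{2v}.$$

For the third, let $Z'$ be one more independent copy, so that $\mathbb E\rho^2=\Pr(Z>M,Z'>M)$. On this event, $Z$ and $Z'$ are strictly larger than the other $u$ variables. At most one of the $\binom{u+2}2$ pairs can have this property, so the probability is at most $1/\binom{u+2}2$.

Finally, $e^{-z}\le1-z/2$ on $[0,1]$ and $v\le1$ give
$$\Pr(M<1)\le e\,\mathbb Ee^{-M^2}\le e^{1-uv/2}\le e^{3/2-(u+1)v/2}.\qquad∎$$

### A.4 Proofs of Theorems 3.3 and 4.2

Both proofs hide the useful attributes at a random depth of a random chain.

**Lemma A.1.** *Fix a balanced order of width $\omega$, and let $v=\omega/(16n)$. Let $T_1,\dots,T_J$ be disjoint nonempty sets of positions. Suppose $T_j\subseteq[l_j]$, where $l_j\le\lfloor d/\omega\rfloor$ and $(l_j+J|T_j|)v\le1$. Define $\gamma_j=v\sqrt{J|T_j|}$ in the ridge scenario, and $\gamma_j=v\sqrt J$ in the lasso scenario.*

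*For every learner, there are an index $j$ and a consistent distribution with $\mathcal E\ge B^2\gamma_j/4$. This distribution has $l_j$ second moments equal to $v$, and all others zero.*

*Proof.* Choose a chain, an index $j\in[J]$ and a sign $\theta$, uniformly and independently. Let $y=B$. Each example has at most one nonzero attribute, which lies among the first $l_j$ positions of the chosen chain:

- An attribute whose position is in $T_j$ equals $\theta/\sqrt J$ with probability $Jv$.
- Each of the others equals a fresh random sign with probability $v$.

These probabilities sum to at most $1$, and the second moments are as claimed. The vector $\mathbf b=\mathbb E\mathbf x$ equals $\theta v\sqrt J$ on the attributes of the first kind, and zero elsewhere.

In the ridge scenario take $\mathbf u=\mathbf b/\|\mathbf b\|_2$. In the lasso scenario take $\mathbf u=\theta\mathbf e_i$ for one attribute $i$ of the first kind. Then (4) applies, with $\langle\mathbf u,\mathbf b\rangle=\gamma_j$. Also $\langle\bar{\mathbf w}/B,\mathbf b\rangle\le\gamma_j$ always.

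Fix the learner's random bits, and run it on all-zero attributes. It makes at most $2n$ reads. In the real data, each of these entries is nonzero with probability at most
$$\frac1\omega\Big(v+\frac1J\cdot Jv\Big)=\frac1{8n}.$$
So the event $F$ that the learner ever sees a nonzero attribute has probability at most $1/4$.

This event does not depend on $\theta$, and outside it neither does the output. Hence $\mathbb E[\langle\bar{\mathbf w}/B,\mathbf b\rangle/\gamma_j]\le1/4$. By (4), the average of $\mathcal E/\gamma_j$ is at least $B^2/4$. ∎

*Proof of Theorem 3.3.* Let $z=\min\{\omega,d/\omega\}$ and $J=1+\lfloor\frac12\log_2z\rfloor$. Then $2^J\le2\sqrt z$, $2^J-1\le z$ and $d_\omega\le3\omega J$. Take
$$T_j=\{2^{j-1},\dots,2^j-1\},\qquad l_j=2^j-1,\qquad m=\lceil J\omega^{3/2}/k\rceil .$$
Then $1/(32J\sqrt\omega)\le v\le1/(16J\sqrt\omega)$, so Lemma A.1 applies.

For the distribution it provides, put $t=|T_j|\le\sqrt\omega$. We have $H\le4t^2v$ and $\Psi(D/n)\le2tvD/n$. The assumed guarantee therefore implies
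$$\frac{v^2Jt}{16}\le\frac{C^2}n\left(4t^2v+k+2tvD\right).$$
Multiplying by $n/(tv)$,
$$\frac{\omega J}{256}\le C^2\Big(4t+\frac k{tv}+2D\Big)\le C^2\big(36J\omega^{5/6}+2D\big).$$
Once $\omega$ is so large that $36C^2\omega^{5/6}\le\omega/512$, this gives $D\ge\omega J/(1024C^2)\ge d_\omega/(3072C^2)$. ∎

*Proof of Theorem 4.2.* Take $J=\lfloor\min\{d,n\}/\omega\rfloor\ge1$, $T_j=\{j\}$ and $l_j=J$. Since $2Jv\le1/8$, Lemma A.1 applies. All the distributions involved have the same values, and $S=Jv\le1$. Finally, $J\ge\min\{d,n\}/(2\omega)$ gives
$$\frac{v\sqrt J}4\ge\frac{\sqrt{\omega\min\{d,n\}}}{100\,n}.\qquad∎$$

### A.5 Proof of Theorem 3.8

Let $W$ be the final value of $\|\mathbf A\|_1$. Given the past and the current example, the vectors $\tilde{\mathbf x}_{t,r}-\mathbf x_t$ are martingale differences in $r$. Therefore $\sum_t\mathbb E\|\tilde{\mathbf x}_t\|_2^2\le m+\mathbb EW/k^2$. By (2), (3), convexity and Jensen's inequality, the average regret is at most
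$$4\sqrt2B^2\sqrt{k/n+\mathbb EW/n^2}.\tag{6}$$

We bound $W$ along each sample path. A draw of $i$ adds $\Delta=x_{t,i}^2/q_i^2\le4d^2$ to $A_i$. Let $Y_i$ be the sum of $q_i\Delta$ over all draws of $i$, so that $\mathbb EY_i=n\sigma_i^2$.

Call a draw *small* if $\Delta$ is at most the current value of $A_i$, and *large* otherwise. Let $U_i$ and $X_i$ be the totals of the small and the large increments of $A_i$.

At every draw, $A_i\le2q_iW$. A small draw therefore raises the square of the running total $U_i$ by at most $3A_i\Delta\le6Wq_i\Delta$. Hence $U_i^2\le6WY_i$.

Just after the last large draw, $A_i\le2\Delta\le8d^2$. Every draw also satisfies $\Delta\le2dq_i\Delta$. Hence $X_i\le\min\{8d^2,2dY_i\}$. Summing over $i$,
$$W\le\sqrt{6W}\sum_i\sqrt{Y_i}+\sum_iX_i\le\frac W2+3\Big(\sum_i\sqrt{Y_i}\Big)^2+\sum_iX_i .$$
Since $\mathbb E\sqrt{Y_iY_j}\le n\sigma_i\sigma_j$, we obtain
$$\mathbb EW\le6nH+\sum_i\min\{16d^2,4dn\sigma_i^2\}\le6nH+16n^2\Psi(d/n).$$
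Substituting in (6) bounds the average regret by $16\sqrt2B^2\Phi(d)\le23B^2\Phi(d)$. ∎
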